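# Triple Knockouts and One Response Generically Identify Large Connected Linear Cyclic Models up to Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a linear causal model with feedback and latent variables can be identified without measuring any of its variables. Each experiment holds a set of variables at fixed unknown levels and reports one number: the mean of a response that depends linearly on the variables, with unknown weights. Consider any weakly connected graph on $n\ge 20$ variables. For almost all parameter values, response weights included, knockouts of at most three variables determine the direct effects among all faithful stable models, up to units and the simultaneous reversal of all arrows. They also determine the mean response in all $2^n$ knockouts. No sparsity is assumed. If the graph has a directed path or a strongly connected set with 20 variables, the competing models need not be faithful. No knockout resolves the reversal, and double knockouts do not suffice when the graph has a cycle.

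## 1 INTRODUCTION

The parts of a system are often easier to disable than to observe. A genetic screen deletes several genes and records the size of a colony. A drug screen combines inhibitors and records survival. The investigator wants to know how the disabled parts act on each other, although none of them has been measured.

Eberhardt, Hoyer and Scheines (2010) determined which experiments identify a linear model with cycles and latent variables. Each ordered pair needs an experiment that randomizes the first variable and observes the second. Their application shows how demanding this is. An inhibitor fixes the activity of its target at an unknown level, and the measured abundance of the target does not reveal that level, so they had to impute it. We ask what remains identifiable when the levels are neither varied nor known, and the only observation is the mean of one response.

For a small example, take two variables. Suppose that a knockout lowers its target by one unit and lowers the response by one unit, while the double knockout lowers the response by $3/2$. An edge of weight $1/2$ in either direction explains these data. So does a loop with both weights $1/3$. Further variables bring further experiments, but also further unknown loops. There are even dense networks of every size whose knockout effects are exactly additive, by the classical formula for the entry sum of an inverse Cauchy matrix (see Grinberg 2023).

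Related work uses richer data or more prior knowledge. Hyttinen, Eberhardt and Hoyer (2012) give the complete theory for randomized, measured variables. Gross and Blüthgen (2020) study which coefficients are identifiable in a given network. Squires et al. (2023) recover unmeasured acyclic systems from at least as many measurements as variables. Angluin et al. (2009) learn acyclic circuits from one output by injecting chosen values. Classical epistasis analysis orders genes by asking which knockout masks another (Avery and Wasserman 1992), and triple knockouts are now measured at scale (Kuzmin et al. 2018).

The closest mathematical precedent is the recovery of a matrix from its principal minors, where transposition is also an ambiguity (Loewy 1986; Chatterjee et al. 2024). Our experiments reveal no principal minor. They reveal the entry sums of inverses of principal submatrices, also called magnitudes. O'Hara (2024) recovers a generic finite metric space from its magnitudes at all scales. Here the matrix is not symmetric and there is only one scale.

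In this paper we prove that triple knockouts generically identify every weakly connected network on at least 20 variables, among faithful stable linear models and up to units and reversal. Confounding is unrestricted, and the graph may be dense.

## 2 MODEL

The variables $\mathbf x=(x_1,\dots,x_n)$ and the response $y$ obey

$$\mathbf x:=B\mathbf x+\mathbf e,\qquad y:=w^{\top}\mathbf x+e_0 .$$

The matrix $B$ has zero diagonal, and its graph $G$ has an edge $i\to k$ when $B_{ki}\ne0$. The disturbances $(\mathbf e,e_0)$ have finite means and an arbitrary joint distribution, which represents the latent variables. As in Eberhardt et al. (2010), all models are *stable*: every principal submatrix of $B$ has spectral radius below one.

The *knockout* of a set $J$ replaces the equation of each $x_j$, $j\in J$, by $x_j:=c_j$. The level $c_j$ is unknown and is the same in every experiment. The data are the *knockout effects*

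$$F(J)=E(y)-E(y\mid \text{knockout of }J).$$

We write $F(ik)$ for $F(\{i,k\})$, write $Jj$ for $J\cup\{j\}$, and put $f_i=F(i)$.

Two variables are *related* if one is an ancestor of the other. Two models are *equivalent* if $B'=\Lambda B\Lambda^{-1}$ or $B'=\Lambda B^{\top}\Lambda^{-1}$ for an invertible diagonal $\Lambda$. The matrix $\Lambda$ changes the units, and possibly the signs, of the unmeasured variables.

## 3 PROCEDURE

### 3.1 TOTAL TO KNOCKOUT EFFECTS

The total effects form the matrix $T=(I-B)^{-1}D$, where the diagonal matrix $D$ makes $T_{ii}=1$. Conversely $B=I-DT^{-1}$, with $D$ fixed by $B_{ii}=0$ (Eberhardt et al. 2010). By stability and Jacobi's identity, every principal submatrix $T_J$ is invertible.

Put $m=E(\mathbf x)-c$ and $r=T^{\top}w$. A knockout changes only the equations in $J$, so it moves $\mathbf x$ by a combination of the columns of $T$ indexed by $J$. Requiring $\mathbf x_J=c_J$ determines the combination, and gives

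$$F(J)=r_J^{\top}T_J^{-1}m_J. \tag{1}$$

Let $p^J=T_J^{-1}m_J$ and $q^J=r_J^{\top}T_J^{-1}$. For $j\notin J$, block inversion gives

$$F(Jj)-F(J)=\frac{(m_j-\alpha)(r_j-\beta)}{\gamma}=\gamma\,p_j^{Jj}q_j^{Jj}, \tag{2}$$

where $\alpha=T_{jJ}p^J$, $\beta=q^JT_{Jj}$ and $\gamma=1-T_{jJ}T_J^{-1}T_{Jj}$. It also gives

$$F(Jj)-f_j=(r_J^{\top}-r_jT_{jJ})\,(T_J-T_{Jj}T_{jJ})^{-1}(m_J-m_jT_{Jj}). \tag{3}$$

The substitution $(T,m,r)\mapsto(T^{\top},r,m)$ leaves (1) unchanged and replaces $B$ by $DB^{\top}D^{-1}$. We call it *duality*.

### 3.2 KNOCKOUT TO TOTAL EFFECTS

Suppose the knockout effects are nonzero. Define

$$H_{ik}=\frac{T_{ik}}{m_ir_k},\qquad \lambda_J=\frac1{F(J)}.$$

The matrix $H$ does not depend on the units, and duality transposes it. By (1), $F(J)=\mathbf 1^{\top}H_J^{-1}\mathbf 1$. Each experiment therefore supplies one constraint,

$$\det(H_J-\lambda_J\mathbf 1\mathbf 1^{\top})=0. \tag{4}$$

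A single knockout gives $H_{ii}=\lambda_i$. A double knockout with effect $\phi=F(ik)$ gives

$$(1-\phi H_{ik})(1-\phi H_{ki})=(1-\phi/f_i)(1-\phi/f_k). \tag{5}$$

The procedure is to solve (4) for $|J|\le3$, choose units with $m_i=1$, set $T_{ik}=H_{ik}f_k$, and convert $T$ to $B$. The next section describes the solutions.

## 4 IDENTIFIABILITY

Unrelated variables always have additive knockout effects. Faithfulness is the converse.

**Definition 1** *A model is* faithful *if $F(ik)\ne f_i+f_k$ for every related pair $i,k$.*

For a fixed graph, almost every model is faithful. Here and below, "almost every" refers to Lebesgue measure on the stable edge weights, on $m\in\mathbb R^n$, and on $w\in\mathbb R^n$.

**Theorem 1** *Let $G$ be a weakly connected directed graph on $n\ge20$ variables. For almost every model with graph $G$, the following hold.*

*(a) Every faithful model, on any graph, with the same $F(J)$ for $|J|\le3$ is equivalent to it and has the same $F(J)$ for all $J$.*

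*(b) If $G$ has 20 pairwise related variables, the same is true of every competing model, faithful or not.*

Thus the data determine the graph up to reversal, and they determine the product of the weights around every cycle. Knowing the direction of one ancestral relation that is not mutual fixes the orientation. The next result shows why the qualifications are needed.

**Theorem 2** *For almost every model with a given graph, the following hold.*

*(a) A model with the reversed graph has the same $F(J)$ for all $J$.*

*(b) If the graph has a cycle, infinitely many inequivalent faithful models have the same $F(J)$ for $|J|\le2$.*

*(c) If the graph is the alternating path $1\to2\leftarrow3\to\cdots$, infinitely many inequivalent models have the same $F(J)$ for $|J|\le3$. Hence faithfulness cannot be removed from Theorem 1(a).*

*Proof.* Part (a) is duality. For the other parts, note that $T_{ik}T_{ki}$ is invariant under equivalence and that small changes of $T$ preserve stability.

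For (b), take $i,k$ on a cycle and move $(H_{ik},H_{ki})$ slightly along the hyperbola (5). This changes $T_{ik}T_{ki}$ and preserves the single and double effects. It also preserves the transitive support of $T$, hence the ancestral relation, hence faithfulness.

For (c), seek a tridiagonal $T'$ near $T$, with the same $m$ and $r$. Since (1) is additive over diagonal blocks, only consecutive pairs and triples impose constraints. Let $z_j$ be the entry of $T'$ opposite to the $j$th arrow. Equation (5) determines the entry along that arrow as a smooth function of $z_j$.

For the triple with centre $j$, the true Schur complement in (3) is diagonal. The two off-diagonal entries of the perturbed complement are, to first order, nonzero multiples of $z_{j-1}$ and $z_j$. So the triple constraint has nonzero derivative in $z_j$. The implicit function theorem now gives $z_2,\dots,z_{n-1}$ for every small $z_1$, and $T'_{12}T'_{21}$ varies with $z_1$. □

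## 5 PROOF OF SUFFICIENCY

Write $\nu_i=(m_i,r_i)$. We assume three properties of the true model.

* **(G1)** $T_{ki}\ne0$ if $i$ is an ancestor of $k$. Moreover $T_{ki}\ne T_{kl}T_{li}$ if a directed path from $i$ to $k$ avoids $l$.
* **(G2)** In (2), $\gamma\ne1$ if $j$ shares a strong component with a member of $J$.
* **(G3)** The $2n$ entries of $m$ and $r$ are algebraically independent over $\mathbb Q(T)$.

These hold almost everywhere. For (G1), the rational functions concerned are nonzero when only the edges of the path are retained. For (G2), take small positive weights. Then $T_{jJ}T_J^{-1}$, the vector of effects on $x_j$ when $J$ is held fixed, is nonnegative. It has a positive entry at a member of $J$ in the strong component of $j$, so $\gamma<1$. Finally, for each $T$, (G3) excludes countably many hypersurfaces.

Fix a competitor with the same effects for $|J|\le3$, and mark its quantities with primes. Choose its units so that $m'=m$. Then $r'=r$, since $f_i=m_ir_i$. By (G3) and (2), all entries of $p'^J$ and $q'^J$ are nonzero for $|J|\le3$.

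Call a pair $ik$ *correct* if $H'_{ik}=H_{ik}$ and $H'_{ki}=H_{ki}$. We prove that all pairs are correct, possibly after transposing $H'$. This implies Theorem 1.

Section 5.1 shows how correctness spreads from a small set, and Section 5.2 finds such a set when faithfulness and an unrelated pair are available. The remaining sections prove (b). They isolate variables on which each entry $H'_{ik}$ is an algebraic function of $\nu_i,\nu_k$ alone, and then determine these functions from their poles.

### 5.1 PROPAGATION

For a triple $i,j,k$, put $N_{ab}=H'_{ab}-\lambda_{ijk}$ and $d_J=\lambda_J-\lambda_{ijk}$. The constraints for $ik$ and $ijk$ read

$$(N_{ik}-d_{ik})(N_{ki}-d_{ik})=(d_i-d_{ik})(d_k-d_{ik}), \tag{6}$$

$$(d_jN_{ik}-N_{ij}N_{jk})(d_jN_{ki}-N_{kj}N_{ji})=(d_id_j-N_{ij}N_{ji})(d_jd_k-N_{jk}N_{kj}). \tag{7}$$

**Lemma 1** *Suppose $j$ is related to $i$ or $k$. Given the other entries of $H'_{ijk}$, equations (6) and (7) have at most two solutions $(H'_{ik},H'_{ki})$. In particular, these solutions are algebraic over the field generated by those entries and by $T,\nu_i,\nu_j,\nu_k$.*

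*Proof.* Equation (6) is an irreducible hyperbola. Subtracting $d_j^2$ times (6) from (7) leaves an equation of degree at most one. It suffices to show that this equation is nontrivial.

Suppose it is trivial. Then $N_{ij}N_{jk}=N_{kj}N_{ji}=d_jd_{ik}\ne0$. Put $\rho=N_{ij}/N_{kj}=N_{ji}/N_{jk}$. Comparing the right sides gives

$$(d_i-\rho d_{ik})(d_k-d_{ik}/\rho)=(d_i-d_{ik})(d_k-d_{ik}),$$

so $\rho=1$ or $\rho=d_i/d_k$. Substituting the constraints for $ij$ and $jk$ into $N_{ij}+N_{ji}=\rho(N_{kj}+N_{jk})$ yields

$$\frac{\rho d_{ik}-d_i}{d_{ij}}-\frac{d_{ik}-\rho d_k}{d_{jk}}=\rho-1+\frac{\rho d_k-d_i}{d_j}. \tag{8}$$

By (G3), this is an identity of rational functions in $m,r$.

Row or column $j$ of $T_{ijk}^{-1}$ has a nonzero off-diagonal entry. By duality and by exchanging $i$ and $k$, assume it is the $(k,j)$ entry. On the hyperplane $p_k^{ijk}=0$, the pairs $(m_i,m_j)$ and $(m_i,m_k)$ each remain independent. There all seven knockout effects are nonzero, and $F(ijk)=F(ij)$. This value differs from $f_i,f_j,f_k$ and $F(jk)$, because it involves both $r_i$ and $r_j$. Likewise $F(ik)$ differs from $f_i$ and $f_k$.

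Thus the first term of (8) has a pole on the hyperplane, and no other term does. This is a contradiction. □

Call $j$ a *witness* for $ik$ if it is related to $i$ or $k$ and the pairs $ij$ and $jk$ are correct.

**Lemma 2** *A pair is correct if it has two witnesses. One witness suffices if it is an ancestor of neither member, or a descendant of neither.*

*Proof.* Let $J=\{i,k\}$, let $j$ be a witness, and assume by duality that $T_{jJ}\ne0$. If $T_{Jj}=0$, equation (2) gives $T_{jJ}p'^J=T_{jJ}p^J$.

If there is a second witness $s$, Lemma 1 makes $T'_J$ algebraic over $\mathbb Q(T,\nu_i,\nu_k,\nu_s)$. The two versions of (2) then agree as polynomials in $\nu_j$, and the same equality follows.

We also have $r_J^{\top}p'^J=r_J^{\top}p^J$, and $r_J^{\top}$ is not proportional to $T_{jJ}$. Hence $p'^J=p^J$. Now $T'_Jp^J=m_J$ gives $T'_J=T_J$. □

In the next lemma, connectedness refers to the graph of related pairs.

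**Lemma 3** *Let $S_0$ be a connected set in which all pairs are correct. Suppose that for every $l\notin S_0$ there are related $i,k\in S_0$ with $il$ and $kl$ correct. Then $H'=H$.*

*Proof.* Let $S\supseteq S_0$ be connected, with all pairs correct, and let $l\notin S$ be related to a member of $S$. Take a maximal connected $U\subseteq S$ that contains $i,k$ and whose pairs with $l$ are correct.

If $U\ne S$, choose $a\in S\setminus U$ related to some $j\in U$. Then $j$ is a witness for $al$. Either it suffices alone, or it has both an ancestor and a descendant in $\{a,l\}$. In the latter case, any relative of $j$ in $U$ is a second witness, by transitivity. So $al$ is correct, contrary to maximality.

Therefore $l$ can be added to $S$. Repeating this exhausts the variables. □

### 5.2 GRAPHS WITH AN UNRELATED PAIR

Suppose the competitor is faithful and some pair is unrelated. The two models have the same related pairs. By connectedness we may number the variables so that 1 and 2 are unrelated and 3 is related to both.

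In either model, a common relative of 1 and 2 is a strict ancestor of both or a strict descendant of both. This is the forcing rule for comparability graphs (Gallai 1967). When one entry of a pair is zero, (5) determines the other. So, after a possible transposition, all pairs in $S_0=\{1,2,3\}$ are correct.

Let $l\notin S_0$. If $l$ is unrelated to 1, then $1l$ is correct, and the single witness 1 makes $3l$ correct. The same argument applies to 2.

Otherwise $1l$ and $2l$ are both correct or both transposed. In the first case, two witnesses make $3l$ correct. In the second, put $J=\{3,l\}$. Lemma 1, with third variable 2, shows that $T'_J$ is algebraic over $\mathbb Q(T,\nu_2,\nu_3,\nu_l)$. The two versions of (2) for $j=1$ therefore agree as rational functions of $\nu_1$.

A transposed entry has the form $T'_{ab}=T_{ba}m_ar_b/(m_br_a)$, which is unchanged when $\nu_1$ is multiplied by a scalar. Letting that scalar tend to zero gives $\alpha\beta/\gamma=\alpha'\beta'/\gamma'$. In exactly one of the models, variable 1 has both an ancestor and a descendant in $J$. So exactly one side is nonzero, a contradiction.

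Lemma 3 now proves (a) for these graphs. For all other graphs, (a) follows from (b).

### 5.3 SEPARATING THE PARAMETERS

From now on there are 20 pairwise related variables, and the competitor is arbitrary.

**Lemma 4** *There are a set $S_0$ of seven of these variables and an algebraically closed field $E$, with $\mathbb Q(T)\subset E\subset\mathbb C$, such that the entries of $(\nu_i)_{i\in S_0}$ are algebraically independent over $E$ and each $H'_{ik}$, $i,k\in S_0$, is algebraic over $E(\nu_i,\nu_k)$.*

*Proof.* Fix one of the 20 variables, $s$, and let $E_0=\mathbb Q(T,\nu_s)$. For the other 19, put $L_i=(m_i,r_i,H'_{si})$. By (5) and Lemma 1, $H'_{ik}$ is algebraic over $E_0(L_i,L_k)$.

Choose a maximal set $I$ for which the $3|I|$ entries of $(L_i)_{i\in I}$ are independent over $E_0$. If $|I|\ge7$, take $S_0\subseteq I$ and let $E$ be the algebraic closure of $E_0(H'_{si}:i\in I)$.

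Otherwise let $E$ be the algebraic closure of $E_0(L_i:i\in I)$. It has transcendence degree $|I|$ over $E_0(\nu_i:i\in I)$. Hence the remaining $\nu_i$ are independent over $E$ after at most $|I|$ of them are discarded. At least $19-2|I|\ge7$ survive. For each survivor, maximality of $I$ makes $H'_{si}$ algebraic over $E(\nu_i)$. □

Say that $j$ *mediates* $(i,k)$ if $G$ has a directed path from $i$ to $j$ avoiding $k$, and one from $j$ to $k$ avoiding $i$. Call a pair in $S_0$ *mediated* if it has a mediator in $S_0$ for each direction in which it is ancestral.

**Lemma 5** *There are three variables in $S_0$ whose three pairs are mediated.*

*Proof.* We show that every nonempty $S\subseteq S_0$ has a member lying in at most two unmediated pairs within $S$. The graph of unmediated pairs is then 3-colourable, and some colour class has three members.

Draw $i\to k$ on $S$ when $G$ has a directed path from $i$ to $k$ with no interior vertex in $S$. Delete edges for as long as reachability is preserved. Unmediated pairs are adjacent in the resulting digraph, because an interior vertex of a longer simple path would be a mediator.

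The strong components of this digraph are linearly ordered. By minimality, at most one edge leaves the first component. If that component is a single vertex, we are done. Otherwise take an ear decomposition of it, starting at the tail of the leaving edge if there is one. By minimality the last ear is not a single edge, and its interior vertices have degree two. □

We need some algebraic notation. Let $K_i$ and $K_{ik}$ be the algebraic closures of $E(\nu_i)$ and $E(\nu_i,\nu_k)$. Let $R=K_i\otimes_EK_k\subset K_{ik}$, with fraction field $K_iK_k$. An irreducible hypersurface in $(\nu_i,\nu_k)$-space is *mixed* if its equation involves both $\nu_i$ and $\nu_k$. A valuation *over* a hypersurface extends the order of vanishing along it. An element is *finite* at a valuation if it has no pole there.

* **(A1)** $R$ is an integrally closed domain. Every unit in a tensor product over $E$ of two extension fields of $E$ is a pure tensor (Rosenlicht 1961).
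* **(A2)** An element of $K_{ik}$ that is finite at all valuations over mixed hypersurfaces is integral over $R$. Indeed, $E(\nu_i)\otimes_EE(\nu_k)$ is a unique factorization domain whose primes are the mixed irreducible polynomials.
* **(A3)** Every automorphism of $K_{ik}$ over $K_iK_k$ extends to one that fixes $K_{ij}$ and $K_{jk}$.

By Galois theory, (A3) amounts to $K_{ik}\cap K_{ij}K_{jk}=K_iK_k$. To see this, write an element of the intersection as a rational expression in finitely many elements of $K_{ij}$ and $K_{jk}$. Specialize $\nu_j$, over $K_{ik}$, to a sufficiently general point of $E^2$. Those elements specialize into $K_i$ and $K_k$, while the value of the expression is unchanged.

### 5.4 THE FIRST CORRECT PAIR

Fix a mediated pair $J=\{i,k\}$ with $i$ an ancestor of $k$, and put $\phi=F(ik)$. For a third variable $j\in S_0$, extend each valuation over a mixed hypersurface so that $\nu_j$ stays algebraically independent over its residue field. The extension is trivial on $K_{ij}$ and $K_{jk}$.

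**Lemma 6** *For each mixed hypersurface $Z$ there is a $j\in S_0\setminus J$ with the following property. At every valuation over $Z$, the number $\lambda=\lambda_{ijk}$ is finite and $d_j$ is a unit. Moreover, for every $z\in K_{ik}$ finite at that valuation, both*

$$N_{kj}N_{ji}-d_j(z-\lambda)\qquad\text{and}\qquad N_{ij}N_{jk}-d_j(z-\lambda) \tag{9}$$

*are units.*

*Proof.* The coefficient of $m_jr_j$ in $F(ijk)$ is a nonzero constant, so $\lambda$ is finite. We will choose $j$ so that $F(ijk)-f_j$ is nonzero on $Z\times\mathbb A^2$ and vanishes on an irreducible hypersurface $Y$ with three dominant projections: to $Z$, to $(\nu_i,\nu_j)$-space, and to $(\nu_j,\nu_k)$-space.

This suffices. First, $d_j$ is then a unit. Next, suppose the first expression in (9) has residue zero. Reduce once more, at a valuation over $Y$. There $\lambda=\lambda_j$ and $z$ stays finite, so

$$(H'_{kj}-\lambda_j)(H'_{ji}-\lambda_j)=0.$$

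Both reductions are injective on $K_{ij}$ and $K_{jk}$, so one factor was zero originally. By (2), this forces $F(jk)=f_j$ or $F(ij)=f_j$, which is false. The second expression is treated in the same way.

To find $Y$, begin with a mediator $j$ of $(i,k)$. In (2), write $\alpha=\alpha_im_i+\alpha_km_k$ and $\beta=\beta_ir_i+\beta_kr_k$. By (G1), $\alpha_i\beta_k\ne0$. By (G2), $\gamma=1$ implies $\alpha_k=\beta_i=0$.

*Case 1: $Z$ is not of the form $m_k=tm_i$ or $r_k=tr_i$.* Then no nonzero linear form in $m_J$, or in $r_J$, vanishes on $Z$. We have

$$\gamma\,(F(ijk)-f_j)=\gamma\phi+\alpha\beta-\beta m_j-\alpha r_j+(1-\gamma)m_jr_j. \tag{10}$$

As a polynomial in $\nu_j$ over $E(Z)$, this can be reducible only if $\gamma\neq1$ and $(1-\gamma)\phi-\alpha\beta$ vanishes on $Z$. That bilinear form is nonzero and vanishes at $m_J=T_{Jj}$. It therefore factors into linear forms, and cannot vanish on $Z$. So (10) defines an irreducible $Y$ dominating $Z$.

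Suppose $Y$ does not dominate $(\nu_i,\nu_j)$-space. Then (10) divides a nonzero polynomial over $E(\nu_i)$, so the ratios of its coefficients are algebraic over $E(\nu_i)$. One nonzero coefficient lies in $E(\nu_i)$: it is $1-\gamma$ if $\gamma\ne1$, and $-\alpha$ otherwise. Hence $\alpha$, $\beta$ and $\phi$ are all algebraic over $E(\nu_i)$.

Since $\beta_k\ne0$, so is $r_k$. Since the coefficient $q_k^J$ of $m_k$ in $\phi$ is nonzero on $Z$, so is $m_k$. This contradicts $\dim Z=3$. The remaining projection is dual.

*Case 2: $Z$ is $m_k=tm_i$.* Suppose first that $T_{Jj}$ and $(1,t)^{\top}$ are linearly independent. On $Z$, expression (3) becomes

$$(r_i-r_jT_{ji})\ell_1+(r_k-r_jT_{jk})\ell_2,$$

where $\ell_1,\ell_2$ are independent linear forms in $m_i,m_j$. This quadric is irreducible and involves each of $r_i,r_k,m_j$. It therefore has all three dominant projections.

Suppose the two vectors are dependent and $\beta_i\ne0$. Then $\gamma\neq1$, and (3) is a nonzero multiple of $\beta-(1-\gamma)r_j$. This factor involves $r_i,r_k,r_j$ and defines a suitable $Y$.

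If they are dependent and $\beta_i=0$, then $T_{Jj}=\beta_k(T_{ik},1)^{\top}$, so $T_{ik}\ne0$. Replace $j$ by a mediator of $(k,i)$. It has $\beta_i\ne0$, so its column is independent of $(1,t)^{\top}$, and the first alternative applies.

The case $r_k=tr_i$ is dual. □

**Lemma 7** *Let $u=H'_{ik}$ and $v=H'_{ki}$. One of the following holds.*

*(i) The pair is correct or transposed.*

*(ii) $uv=0$, although $T_{ik}T_{ki}\ne0$.*

*(iii) $u\ne v$, an automorphism over $K_iK_k$ exchanges them, and $N_{kj}N_{ji}=N_{ij}N_{jk}$ for every third variable $j\in S_0$.*

*Proof.* Take a valuation over a mixed hypersurface, with $j$ as in Lemma 6. The right side of (7) is finite. If both $u$ and $v$ had poles, so would the left side. If exactly one had a pole, the other factor on the left would be a unit by (9), with the same result. So $u$ and $v$ are integral over $R$, by (A2).

By (A3), every conjugate of $(u,v)$ over $K_iK_k$ solves (6) and (7), for every $j$. By Lemma 1 there are at most two conjugates.

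*Two conjugates.* Let the other be $(u^*,v^*)$. It differs in both coordinates, by (6). Put $\rho=-(u-u^*)/(v-v^*)\in K_iK_k$. The linear equation obtained from (6) and (7) gives

$$\rho\,(N_{kj}N_{ji}-d_jd_{ik})=N_{ij}N_{jk}-d_jd_{ik}. \tag{11}$$

Lemma 6, with $z=\lambda_{ik}$, shows that $\rho$ is a unit over every mixed hypersurface other than $\phi=0$. Over $\phi=0$, the pole of $d_{ik}$ makes the residue of $\rho$ equal to 1. By (A1) and (A2), $\rho=\rho_i/\rho_k$ with $\rho_i\in K_i$ and $\rho_k\in K_k$, and $\rho_i=\rho_k$ on $\phi=0$.

Differentiating along this hypersurface with $\nu_i$ fixed gives

$$p_k^J\,\frac{\partial\rho_k}{\partial m_k}=q_k^J\,\frac{\partial\rho_k}{\partial r_k}.$$

For fixed $\nu_k$, the curve $\phi=0$ is an irreducible hyperbola in $\nu_i$. The ratio $p_k^J/q_k^J$ is a nonconstant ratio of affine functions of $\nu_i$, so it varies along that curve. Hence $\rho_k$ is constant and $\rho=1$. Then $u+v=u^*+v^*$, and (5) gives $uv=u^*v^*$. Together with (11), this is (iii).

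*One conjugate.* Now $u,v\in R$. Put $a=f_if_ku$, $b=f_if_kv$ and $\kappa'=T'_{ik}T'_{ki}$. Equation (5) becomes

$$a+b=f_i+f_k-\phi+\kappa'\phi,\qquad ab=\kappa'f_if_k. \tag{12}$$

We show that $\kappa'$ is constant. Choose a finite extension $K$ of $E(\nu_i)$ with $u,v\in K\otimes_EK_k$. As a polynomial in $\nu_k$, the function $\phi$ has coefficients proportional to $1,m_i,f_i$, and possibly $r_i$. These map the plane birationally onto a projective surface. Let $X$ be the normalization of that surface in $K$.

For a prime divisor $C$ of $X$, extend $\operatorname{ord}_C$ coefficientwise to $K\otimes_EK_k$. Leading coefficients, denoted by bars, lie in the domain $E(C)\otimes_EK_k$. Suppose $\operatorname{ord}\kappa'<0$. Since $\operatorname{ord}\phi\le\min(0,\operatorname{ord}f_i)$, equation (12) gives

$$\operatorname{ord}(a+b)=\operatorname{ord}(\kappa'\phi),\qquad \operatorname{ord}(ab)>2\operatorname{ord}(a+b).$$

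So one summand, say $a$, has strictly smaller order, and $\bar a=\bar\kappa'\bar\phi$. Then $\bar b\,\bar\phi=\bar f_if_k$, so $\bar\phi$ is a unit. By (A1) it is a pure tensor. This says that $C$ maps to a single point of the surface, which is impossible because normalization is finite.

Thus $\kappa'$ has no pole on $X$, and $\kappa'\in K_k$. Dually $\kappa'\in K_i$, so $\kappa'\in E$.

Put $t=(1-\kappa')/(1-T_{ik}T_{ki})\ne0$. Then

$$s:=a+b=(1-t)(f_i+f_k)+t\,(T_{ik}r_im_k+T_{ki}r_km_i).$$

If $t=1$, the sum and product of $a,b$ have their true values, which gives (i).

Let $t\ne1$. The polynomial $P=s^2-4\kappa'f_if_k$ is a square in $K_iK_k$. The Galois group of that field over $E(\nu_i,\nu_k)$ is the product of the groups of $K_i$ and $K_k$. Hence $P$ is a square times a rational function of $\nu_i$ times one of $\nu_k$, and its mixed factors have even multiplicity.

Since $P$ is homogeneous in $m$ and in $r$, any other irreducible factor is a single coordinate. No coordinate divides $P$, because $P$ contains both $f_i^2$ and $f_k^2$. So $P=W^2$ for a bilinear polynomial $W$, and $(s-W)(s+W)=4\kappa'f_if_k$. If $\kappa'\ne0$, both factors are monomials, although $s$ has at least three terms. Therefore $\kappa'=0$, which gives (ii). □

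**Lemma 8** *Some pair in $S_0$ is correct or transposed.*

*Proof.* Suppose not, and consider the triangle of Lemma 5. A pair $ij$ of type (ii) has one zero entry. Its other entry is

$$h_{ij}=\frac{f_i+f_j-F(ij)}{f_if_j},$$

which has simple poles at $m_i=0$ and at $m_j=0$.

Suppose that two pairs, $ik$ and $ij$, have type (iii). By (A3), we may exchange $N_{ij}$ and $N_{ji}$ in the relation $N_{kj}N_{ji}=N_{ij}N_{jk}$. These entries are nonzero, because $\lambda_{ijk}$ depends on all three variables. Hence $N_{ij}^2=N_{ji}^2$, so $2\lambda_{ijk}=H'_{ij}+H'_{ji}\in K_{ij}$. This is false.

Suppose that only $ik$ has type (iii). Its relation reduces to $h_{ij}=h_{jk}$ or to $F(ijk)=1/h_{ij}+1/h_{jk}$. The first fails because of the pole at $m_i=0$. The second would make $F(ijk)$ vanish on $m_j=0$, which it does not.

So all three pairs have type (ii). Name the variables so that $H'_{ij}$ and $H'_{jk}$ are nonzero. The coefficient of $m_j^{-2}$ in $\det N=0$ gives $H'_{ki}=\lambda_{ijk}$ on $m_j=0$. The right side depends on $r_j$, by (2), and the left side does not. □

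### 5.5 ATTACHING A VARIABLE

The last lemma uses parameter values at which two knockouts mask a third.

**Lemma 9** *Let $ik$ be a correct related pair and let $l$ be any other variable. Let $E\supseteq\mathbb Q(T,\nu_l)$ be algebraically closed, with $\nu_i,\nu_k$ independent over it. If the entries of $H'$ for $il$ lie in $K_i$, and those for $kl$ lie in $K_k$, then both pairs are correct.*

*Proof.* Write $a_h=T_{lh}$ and $b_h=T_{hl}$ for $h=i,k$. Derivatives extend uniquely to algebraic functions, and we say that a function is *free of* a coordinate if the corresponding derivative vanishes.

*Case 1: $T_{ki}\ne b_ka_i$, possibly after exchanging $i$ and $k$.* Then $T_{ki}\ne0$, and the hyperplane $p_k^{ikl}=0$ is mixed. On it, $m_i,r_i,r_k$ are coordinates and $F(ikl)=F(il)$. Write $p,p',q'$ for the vectors belonging to $\{i,l\}$. At a valuation over the hyperplane, (2) gives one of

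$$r_k=q'_iT_{ik}+q'_la'_k,\qquad\quad m_k=T_{ki}p'_i+b'_kp'_l. \tag{13}$$

Suppose the first holds. Differentiating in $r_k$ shows that $q'_l$ is free of $r_i$. But $q'_i$ is not free of $r_i$, since $q'_im_i+q'_lm_l=F(il)$. Differentiating in $r_i$ therefore gives $T_{ik}=0$. Hence $a'_k=r_k/g$, where $g\in K_k$ is free of $r_k$ and reduces to $q'_l$. We have $g\ne r_l$, because $F(kl)\ne f_l$. Since $q'_ib'_i+q'_l=r_l$, it follows that $b'_i\ne0$.

Now leave the hyperplane and let $r_k\to\infty$. By (5), $b'_k$ is rational in $r_k$. The quantity

$$F(kl)-f_l=\frac{(m_k-b'_km_l)(r_k-r_la'_k)}{1-a'_kb'_k}$$

is unbounded, so $b'_k\to0$. Therefore $\det T'_{ikl}=1-a'_ib'_i+a'_k(T_{ki}b'_i-b'_k)$ grows linearly. Equation (2) for the competitor then makes $F(ikl)-F(il)$ bounded, whereas for the true model it grows linearly.

So the second equation in (13) holds, and $b'_k$ is free of $r_k$. By duality, $a'_i$ is free of $m_i$.

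Return to the hyperplane. Since the two models agree on $F(il)$, we can write $p'=p+\theta\,(r_l,-r_i)^{\top}$. Comparing (13) and $a'_ip'_i+p'_l=m_l$ with their true versions gives

$$(b'_k-b_k)p_l=\theta(b'_kr_i-T_{ki}r_l),\qquad (a'_i-a_i)p_i=\theta(r_i-r_la'_i).$$

Both multipliers of $\theta$ are nonzero. The first is nonzero because $b'_k$ is free of $r_i$, and the second because $F(il)\ne f_l$. If $\theta\ne0$, then

$$\frac{r_i-r_la'_i}{a'_i-a_i}=\frac{p_i}{p_l}\cdot\frac{b'_kr_i-T_{ki}r_l}{b'_k-b_k}.$$

The left side is free of $m_i$. The right side is affine in $r_i$, so both of its coefficients are constant. Their ratio makes $b'_k$ constant, and then $p_i/p_l$ is constant. But $p_i/p_l=(m_i-b_im_l)/(m_l-a_im_i)$ is not constant.

Thus $\theta=0$, so $a'_i=a_i$ and $b'_k=b_k$. Equation (5) gives the other two entries.

*Case 2: $T_{ki}=b_ka_i$ and $T_{ik}=b_ia_k$.* Assume $T_{ki}\ne0$. Put $g_h=F(hl)-f_l$ and $g=g_i+g_k$. By (3), $F(ikl)-f_l=g$. Normalize the competitor's Schur complement in (3) as in Section 3.2. The resulting matrix $\tilde H$ has entries in $R$, and

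$$\tilde H_{ki}=PQ-P'Q',\qquad (P,P')=\frac{(b_k,b'_k)}{m_k-b'_km_l},\qquad (Q,Q')=\frac{(a_i,a'_i)}{r_i-r_la'_i}.$$

Equation (5) for $\tilde H$ reads $(1-g\tilde H_{ik})(1-g\tilde H_{ki})=1$. By (A1), $1-g\tilde H_{ki}=\rho_i/\rho_k$ with $\rho_i\in K_i$ and $\rho_k\in K_k$.

Let $\partial$ be a nonzero derivation of $K_i$ over $E(g_i)$, extended by zero on $K_k$. Then $\partial\rho_i=-g\rho_k\,\partial\tilde H_{ki}$. Since $g$ is not a unit of $R$, both sides vanish. Hence $P\,\partial Q=P'\,\partial Q'$.

We have $\partial r_i\ne0$ and $r_i=a_i(1+r_lQ')/Q$, so $\partial Q$ and $\partial Q'$ are not both zero. As $P\neq0$, it follows that

$$\tau:=P'/P=\partial Q/\partial Q'\in K_i\cap K_k=E.$$

Dually $Q'/Q$ is constant, and it must then equal $1/\tau$. So $b'_k=\tau b_k$, $a'_i=a_i/\tau$, and $\tilde H_{ki}=0$.

Consequently $\tilde H_{ik}=0$, that is, $b'_ia'_k=T_{ik}$. At least one factor is constant, say $b'_i$, the other case being dual. The two versions of (2) for $F(il)-f_i$ now agree as polynomials in $\nu_i$, so $il$ is correct. Hence $\tau=1$, and (5) makes $kl$ correct. □

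*Proof of Theorem 1(b).* By Lemma 8, a pair in $S_0$ is correct after a possible transposition. Apply Lemma 9 repeatedly, over the fields $K_l$ for $l\in S_0$. This makes every pair in $S_0$ correct.

Let $l\notin S_0$ and fix $s\in S_0$. Let $E'$ be the algebraic closure of $\mathbb Q(T,\nu_s,\nu_l,H'_{sl})$. By (5) and Lemma 1, the entries for $il$ are algebraic over $E'(\nu_i)$ for each $i\in S_0\setminus\{s\}$.

Adjoining $H'_{sl}$ raises the transcendence degree by at most one. So at least five of these six $\nu_i$ remain jointly independent over $E'$, and Lemma 9 applies to any two of them. Lemma 3 now gives $H'=H$. □

## 6 CONCLUSIONS

For generic linear systems that are weakly connected and have at least 20 variables, measurements of the variables can be replaced by interactions between interventions. Among faithful stable models, the mean of one response under single, double and triple knockouts determines the whole network up to units and reversal. It also determines the mean response in every larger knockout. In the presence of feedback, three is the smallest order with this property.

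The result concerns exact means, and we give no finite-sample bound. It needs a linear response with generic weights on all the variables, so it does not cover a response constrained to have only a few parents. The constant 20 has not been optimized. Some size requirement is necessary, since for the complete graph on two, three or four variables the $n^2$ entries of $H$ outnumber the experiments.
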